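# The Cost of Precomputing Minimum d-Separating Sets in Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum d-separating set for two nodes of a directed acyclic graph (dag) can be found with one maximum flow computation. Applications need such sets for many pairs of nodes and under changing evidence, so we ask how much of the work can be done once and shared. For ordinary separation, most of it can. For d-separation, the answer is governed by the size $k$ of the sets sought. We reduce every query to cut problems in fixed graphs, each indexed by at most $k$ nodes. For a dag with $n$ nodes, this gives a data structure with $O(n^{k+4})$ preprocessing whose query time depends only logarithmically on $n$. It also gives, for $t$ variables of interest, a set of $t^{k+O(1)}$ nodes containing an answer to every query about them. We then prove lower bounds. The bound $t^{k+O(1)}$ is optimal, and the size of a minimum d-separating set can be any strictly increasing function of the evidence set. Under the Strong Exponential Time Hypothesis, as the constant $k$ grows, treating all pairs of a sparse dag takes essentially cubic time, and no preprocessing time that is polynomial independently of $k$ gives sublinear queries. These bounds hold even for approximation.

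## 1 INTRODUCTION

The d-separation criterion reads conditional independencies from the graph of a belief network (Pearl 1988). Acid and de Campos (1996) showed how to find a d-separating set of minimum size for two nodes, by computing a flow in the moral graph of their ancestors. They also solved two extensions, one for sets of nodes and one in which some evidence is already known. Later work dealt with inclusion-minimal sets, costs and more general graphs, and made the algorithms faster (Tian et al. 1998, van der Zander et al. 2019, van der Zander-Liśkiewicz 2019).

All these algorithms treat one query at a time, but the uses proposed by Acid and de Campos involve many queries about the same dag. To check a network against data, we want a small d-separating set for each pair of non-adjacent nodes. To decide what to observe, we want a new set whenever the evidence changes. In this paper we study the following problem: *given a dag and a bound $k$, how much of the work of finding minimum d-separating sets of size at most $k$ can be shared among different queries?*

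There are good reasons to expect large savings. For ordinary separation and fixed $k$, the pairs that can be separated by $k$ nodes are found in $n^{2+o(1)}$ time in undirected graphs (Pettie et al. 2022), and in $O(n^{2.38})$ time in directed graphs (Akmal-Jin 2023). After one matrix inversion, the size of a minimum cut between two given sets, with some given nodes deleted, can be computed in time independent of $n$ (see Section 4.2). Moreover, for any $t$ terminals there are $O(t^3)$ nodes that contain a minimum cut for every query about those terminals (Kratsch-Wahlström 2020).

We show that none of these three bounds extends to d-separation, and we determine what replaces them. The reason is that a query selects the moral graph, as well as the nodes to be separated in it.

- **All pairs.** The problem can be solved in $O(k^2n^3)$ time, whatever the number of arcs. Under the Strong Exponential Time Hypothesis (SETH), no exponent below 3 works for all constants $k$, even when the number of parents is bounded. So, in sparse networks, one flow computation per pair is essentially optimal.
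- **Preprocessing.** For fixed $k$, after $O(n^{k+4})$ time, a query with $q$ nodes can be answered in $O(q^{k+3}+q^3\log n)$ time. Under SETH, the exponent of the preprocessing must grow with $k$ if queries are to be sublinear. Under the hyperclique hypothesis it must grow linearly.
- **Variables of interest.** In the worst case, the number of nodes needed to answer all queries about $t$ variables is $\sum_{j\le k}\binom tj$, up to a factor polynomial in $t$ and $k$. This result is unconditional.

The closest earlier lower bounds concern ordinary cuts of large value. The cubic bounds for all-pairs flows in sparse graphs use capacities that grow polynomially with $n$ (Krauthgamer-Trabelsi 2018, Abboud et al. 2020). Those for unit capacities use separating sets that grow with $n$ (Abboud et al. 2019, Huang et al. 2023). The exponential bounds for compressing a graph onto its terminals use exponentially large capacities (Krauthgamer-Rika 2013). Our bounds use no weights, and already hold for sets of constant size. We know of no earlier lower bound of these kinds that is specific to d-separation.

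Section 2 fixes the notation and states the results that we borrow. Section 3 reduces d-separation to separation in graphs that can be built in advance. Section 4 derives the algorithms, and Section 5 proves the lower bounds, all from one construction. Section 6 closes with some open questions.

## 2 PRELIMINARIES

Let $G=(\mathcal U,\mathcal E)$ be a dag with $n$ nodes and $m$ arcs. The *family* of a node $v$ is $\{v\}\cup pa(v)$. A *root* is a node without parents. A set is *ancestral* if it contains the parents of its members, and $\mathrm{An}(K)$ is the smallest ancestral set containing $K$. For an ancestral set $A$, the moral graph $(G_A)^m$ is the undirected graph on $A$ obtained by turning the family of each node of $A$ into a clique.

A *query* $Q=(X,Y|Z)$ consists of three disjoint sets of nodes, with $X$ and $Y$ non-empty. We write $[Q]=X\cup Y\cup Z$. A *separator* for $Q$ is a set $S\subseteq\mathcal U\setminus[Q]$ such that $Z\cup S$ d-separates $X$ from $Y$. Its least possible size is $\kappa(Q)$, which is infinite if there is no separator. We write $\kappa(x,y)$ for $\kappa(\{x\},\{y\}|\emptyset)$. Throughout, $k\ge1$.

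Everything we need about d-separation is contained in the following result (Lauritzen et al. 1990; Acid-de Campos 1996, Sections 3 and 4.2).

**Fact 1** *Let $A=\mathrm{An}([Q])$ and $H=(G_A)^m$. Every inclusion-minimal separator for $Q$ is contained in $A$. A set $S\subseteq A\setminus[Q]$ is a separator for $Q$ if and only if $H-Z-S$ has no path from $X$ to $Y$.*

In a directed graph, an $(I,J)$-*cut* is a set of nodes meeting every directed path from $I$ to $J$. It may contain nodes of $I$ or $J$. We shall use two results about ordinary separation.

**Fact 2** (Nagamochi-Ibaraki 1992) *Given an undirected graph with $n$ nodes, we can find in linear time a spanning subgraph with at most $(k+1)n$ edges in which the ends of each omitted edge are joined by $k+1$ internally disjoint paths.*

**Fact 3** (Kratsch-Wahlström 2020) *Given a directed graph $D$ and a set $T$ of its nodes, we can find in randomized polynomial time a set of $O(|T|^3)$ nodes that contains a minimum $(I,J)$-cut of $D-F$ for all $I,J,F\subseteq T$.*

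The lower bounds on running time rest on one of two standard hypotheses. Both refer to randomized algorithms with bounded error.

- *SETH* (Impagliazzo-Paturi 2001), in the form given by the sparsification lemma (Impagliazzo et al. 2001): for every $\eta>0$ there is $c$ such that satisfiability of CNF formulas with $w$ variables and at most $cw$ clauses cannot be decided in $O(2^{(1-\eta)w})$ time.
- *The hyperclique hypothesis* (Lincoln et al. 2018): call a set of vertices of a 3-uniform hypergraph a *clique* if all its triples are edges. For every $r\ge4$ and $\varepsilon>0$, a clique of size $r$ among $B$ vertices cannot be detected in $O(B^{r-\varepsilon})$ time.

## 3 REDUCING d-SEPARATION TO SEPARATION IN FIXED GRAPHS

The graph $H$ of Fact 1 depends on all the nodes of the query, so it cannot be prepared in advance. However, a separator of size $k$ lies among the ancestors of just $k$ query nodes. The remaining ancestors only transmit connections, and we shall represent them in a way that is independent of the query. The idea of an upward and a downward copy of each node comes from the Bayes-ball algorithm (Shachter 1998) and from trek separation (Sullivant et al. 2010).

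Let $W$ be an ancestral set. The directed graph $D_W$ has five nodes for each variable $v\in\mathcal U$, written $v^\uparrow,v^\downarrow,f_v^\uparrow,f_v^\downarrow,h_v$. Its arcs are

$$v^\uparrow\to v^\downarrow,\qquad v^\uparrow\to f_v^\uparrow,\qquad f_v^\downarrow\to v^\downarrow,\qquad f_v^\downarrow\to h_v\to f_v^\uparrow,$$

together with $f_v^\uparrow\to p^\uparrow$ and $p^\downarrow\to f_v^\downarrow$ for each $p\in pa(v)$. For $v\in W$ we then *merge* $v^\uparrow$ and $v^\downarrow$ into one node, also called $v$, and discard the loop.

Given a query $Q$, we obtain $D_W(Q)$ by deleting $v^\uparrow$ and $v^\downarrow$ for $v\in Z$, and deleting $h_v$ for $v\notin W\cup Z$. The next proposition shows that this graph recognizes the separators contained in $W$.

**Proposition 1** *Let $W\subseteq\mathrm{An}([Q])$ be ancestral, and let $S\subseteq W\setminus[Q]$. Then $S$ is a separator for $Q$ if and only if it is an $(X^\uparrow,Y^\downarrow)$-cut of $D_W(Q)$.*

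**Proof:** Let $A$ and $H$ be as in Fact 1.

Suppose first that $D_W(Q)-S$ has a directed path from $X^\uparrow$ to $Y^\downarrow$. We check that every node of the path belongs to a variable in $A$. This holds for its two ends, for merged nodes and for $h$-nodes. The predecessor of any other $\uparrow$-node is an $\uparrow$-node, a merged node or an $h$-node, and it belongs to the same variable or to a child. Walking backwards, we therefore move through descendants until we reach a node already known to belong to $A$. For $\downarrow$-nodes we walk forwards in the same way.

Now erase the $f$-nodes and $h$-nodes from the path. Two consecutive remaining nodes belong either to the same variable or to the family of some $v\in A$. We obtain a walk from $X$ to $Y$ in $H-Z-S$, so $S$ is not a separator.

Conversely, let $\mathcal R$ be the set of nodes reachable from $X^\uparrow$ in $D_W(Q)-S$, and suppose that $\mathcal R\cap Y^\downarrow=\emptyset$. We claim that

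$$v\in A\setminus(Z\cup S),\quad v^\downarrow\in\mathcal R\quad\Longrightarrow\quad v^\uparrow\in\mathcal R. \tag{1}$$

This is trivial for $v\in W$. Otherwise, follow a directed path of $G$ from $v$ until it first meets $[Q]$, at a node $u$. As $W$ is ancestral, the path avoids $W$, and hence $S$. Descending along it, we reach $u^\downarrow$ if $u\notin Z$, and $f_u^\downarrow$ if $u\in Z$. Thus $u\notin Y$. If $u\in X$, then $u^\uparrow\in\mathcal R$. If $u\in Z$, then $f_u^\uparrow\in\mathcal R$, through $h_u$. In both cases we can climb the same path back to $v^\uparrow$, which proves (1).

Let $u$ and $u'$ be distinct nodes outside $Z\cup S$ in the family of some $c\in A$, with $u^\uparrow\in\mathcal R$. We show that $u'^\uparrow\in\mathcal R$.

- If $u=c$, we go through $f_c^\uparrow$.
- If $u'=c$, we go through $u^\downarrow$ and $f_c^\downarrow$ to $c^\downarrow$, and apply (1).
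- If both are parents of $c$, we reach $f_c^\downarrow$. When $c\in W\cup Z$, we continue through $h_c$ and $f_c^\uparrow$. Otherwise $c\notin Z\cup S$, so we reach $c^\downarrow$, then $c^\uparrow$ by (1), and then $f_c^\uparrow$.

By induction, a path from $X$ to $y\in Y$ in $H-Z-S$ would put $y^\uparrow$, and hence $y^\downarrow$, in $\mathcal R$. So there is no such path, and $S$ is a separator. □

It remains to prevent a cut from using nodes outside $W\setminus[Q]$. Let $D_W^k$ be obtained from $D_W$ by replacing each node with $k+1$ copies, and each arc with all the arcs between the corresponding copies. A query *switches on* the first copy of each merged node $v\in W\setminus[Q]$, and all copies of every other node of $D_W(Q)$. Let $c_W(Q)$ be the size of a minimum cut, in the subgraph induced by the nodes switched on, between the copies of $X^\uparrow$ and those of $Y^\downarrow$.

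The same rule applied to $X=Y=Z=\emptyset$ defines a *default* state. A query changes the state of, at most, the copies of $v^\uparrow$, $v^\downarrow$ and $h_v$ for $v\in[Q]$.

**Theorem 1** *Let $W\subseteq\mathrm{An}([Q])$ be ancestral. Then $c_W(Q)\le k$ if and only if $W$ contains a separator of size at most $k$, and in that case the minimum cuts are the smallest separators contained in $W$. Consequently,*

$$\min\{\kappa(Q),\,k+1\}=\min\Big\{k+1,\ \min_{K\subseteq[Q],\ |K|\le k}c_{\mathrm{An}(K)}(Q)\Big\}. \tag{2}$$

**Proof:** Suppose that a minimum cut of size at most $k$ contains a copy of a node that has all its $k+1$ copies switched on. Another copy lies outside the cut, and can replace the first in any path. So the first copy can be dropped from the cut, which is a contradiction. Such a cut therefore consists of nodes of $W\setminus[Q]$, and Proposition 1 gives the first assertion.

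For (2), let $S$ be a minimum separator with $|S|\le k$. By Fact 1, each $s\in S$ lies in $\mathrm{An}(\{u_s\})$ for some $u_s\in[Q]$. Take $K=\{u_s:s\in S\}$. □

As an example, consider the dag $x\leftarrow u\to c\leftarrow u'\to y$ with one further arc $c\to z$, and let $W=\mathrm{An}(\{x\})=\{x,u\}$. For the query $(x,y|\emptyset)$, both $h_c$ and $h_z$ are off, and $y^\downarrow$ cannot be reached. For $(x,y|z)$, we can descend from $u$ to $h_z$, climb back to $u'^\uparrow$ and descend to $y^\downarrow$, so the minimum cut is $\{u\}$. One graph serves both queries. We could not use $W=\mathcal U$ for both, since $h_c$ would then connect $x$ and $y$ in the absence of evidence.

## 4 THE ALGORITHMS

We first treat the basic problem for all pairs of nodes, and then general queries.

### 4.1 THE BASIC PROBLEM FOR ALL PAIRS

Solving each pair separately costs $O(k(n+m))$ per pair, hence $O(kn^4)$ in dense dags. The dependence on $m$ can be removed with the sparsification technique of Eppstein et al. (1997).

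**Theorem 2** *In $O(k^2n^3)$ time we can find all pairs with $\kappa(x,y)\le k$, and a minimum separator for each of them.*

**Proof:** Call a spanning subgraph $H'$ of $H$ a *certificate* if $H-S$ and $H'-S$ have the same connected components whenever $|S|\le k$. A certificate of a certificate is a certificate, and a union of certificates is a certificate of the union. Fact 2 produces a certificate. A clique also has a simple one: choose $k+1$ of its nodes, or all if there are fewer, and keep the edges incident to them.

Let $H_x$ be the moral graph on $\mathrm{An}(\{x\})$. Take the union of the certificates of its family cliques, and then apply Fact 2. This gives a certificate $H'_x$ with $O(kn)$ edges in $O(k(n+m))$ time. Doing so for all $x$ costs $O(kn^3)$.

The moral graph on $\mathrm{An}(\{x,y\})$ is $H_x\cup H_y$, so $H'_x\cup H'_y$ has the same separating sets of size at most $k$. For each pair, at most $k+1$ searches for an augmenting path in this graph suffice. They take $O(k^2n)$ time. □

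### 4.2 GENERAL QUERIES

The next proposition is a form of the known algebraic method for disjoint paths (Ingleton-Piff 1973, Sankowski 2007). We include the proof because we need to switch nodes both on and off. Each field operation is counted as one step.

**Proposition 2** *Let $D$ be a loopless directed graph with $\nu$ nodes, let $O_0$ be a set of its nodes, and let $\mathbb F$ be a finite field. After $O(\nu^3)$ preprocessing, the following can be done in $O(r^3)$ time, with error probability at most $3\nu/|\mathbb F|$. Given a set $O$ by its at most $r$ differences from $O_0$, and disjoint sets $I,J\subseteq O$ of size at most $r$, compute the size of a minimum $(I,J)$-cut in the subgraph induced by $O$.*

**Proof:** Let $\Lambda$ be the adjacency matrix of $D$, with a different indeterminate for each arc. Let $B_O$ be the identity matrix minus the matrix obtained from $\Lambda$ by setting to zero the rows outside $O$. Its determinant has constant term 1.

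By Jacobi's identity, the minor of $B_O^{-1}$ with rows $I'\subseteq I$ and columns $J'\subseteq J$ is non-zero exactly when $B_O$, with rows $J'$ and columns $I'$ removed, has non-zero determinant. The terms of this determinant are distinct monomials. Each describes disjoint paths within $O$ from $I'$ onto $J'$, possibly with some cycles, and each system of such paths gives a term. By Menger's theorem, the required size is the rank of $B_O^{-1}[I,J]$.

Substitute random elements of $\mathbb F$ for the indeterminates. The rank is preserved unless $\det B_O$ or one chosen determinant of the above kind vanishes. We also need $\det B_{O_0}\ne0$. The Schwartz-Zippel lemma bounds the probability of failure by $3\nu/|\mathbb F|$.

Store $B_{O_0}^{-1}$ and $\Lambda B_{O_0}^{-1}$. We have $B_O=B_{O_0}+EV$, where $E$ consists of the unit columns of the switched nodes, and the rows of $V$ are the corresponding rows of $\pm\Lambda$. The Woodbury identity gives

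$$B_O^{-1}=B_{O_0}^{-1}-B_{O_0}^{-1}E\,(\mathrm{Id}+VB_{O_0}^{-1}E)^{-1}\,VB_{O_0}^{-1}.$$

The block $[I,J]$ of this expression involves $O(r^2)$ stored entries. The block and its rank can be computed in $O(r^3)$ time. □

Combining this with Theorem 1, we can answer queries of any size without traversing the dag.

**Theorem 3** *For every fixed $k$, a dag can be preprocessed in $O(n^{k+4})$ time so that, given a query $Q$ with $q$ nodes, we can return a minimum separator, or report that $\kappa(Q)>k$, in $O(q^{k+3}+q^3\log n)$ time. The answer is correct with probability at least $1-1/n$.*

**Proof:** Let $v_1,\dots,v_n$ be a topological order. For $|K|\le k$ and $0\le i\le n$, the set

$$W(K,i)=\mathrm{An}(K)\cap\{v_1,\dots,v_i\}$$

is ancestral. Apply Proposition 2 to each of the $O(n^{k+1})$ graphs $D^k_{W(K,i)}$ in its default state. Each has $O(n)$ nodes. A value $c_{W(K,i)}(Q)$ can then be computed in $O(q^3)$ time.

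Given $Q$, evaluate (2) with $O(q^k)$ such computations. If $\kappa(Q)\le k$, keep a set $K$ attaining the minimum. If $\kappa(Q)=0$, return the empty set.

Otherwise, use binary search to find the least $i$ such that $W(K,i)$ contains a separator of size $\kappa(Q)$. That separator must contain $v_i$. Output $v_i$ and add it to $Z$. The value of $\kappa$ falls by exactly one, and $\mathrm{An}(K)$ contains a minimum separator for the new query. We repeat this at most $k$ times.

A prime field of sufficiently large order $n^{O(k)}$ makes the total error probability at most $1/n$. □

Often the variables that can appear in a query are known beforehand. A *$k$-cover* for $T\subseteq\mathcal U$ is a set containing a minimum separator for every query with $[Q]\subseteq T$ and $\kappa(Q)\le k$. The variables outside a cover never need to be observed in order to answer these queries.

**Theorem 4** *Every set $T$ of $t$ nodes has a $k$-cover of size $O\big(k^3t^3\sum_{j\le k}\binom tj\big)$.*

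**Proof:** Fix $K\subseteq T$ with $|K|\le k$, and let $W=\mathrm{An}(K)$. Consider the subgraph of $D_W^k$ induced by the nodes that are on by default, together with all copies of $v^\uparrow$, $v^\downarrow$ and $h_v$ for $v\in T$. Take these copies, at most $3(k+1)t$ in number, as the terminals in Fact 3.

The graph of any query within $T$ is obtained by deleting terminals, and its sources and sinks are terminals. So some set of $O(k^3t^3)$ nodes contains a minimum cut for every such query. Keep the variables of $W$ that occur in this set. By Theorem 1, the union of these sets over all $K$ is a $k$-cover. □

## 5 THE LOWER BOUNDS

The algorithms above pay for one choice of query node for each node of the separator. We now construct dags in which these choices really matter.

### 5.1 TRACK NETWORKS

The construction is a row of $N+1$ *stations*, numbered $0,\dots,N$. *Gap* $z$ lies between stations $z-1$ and $z$. The remaining data are an integer $M\ge1$, a set of *tracks*, each labelled left or right, and a collection of *links*.

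A link $\lambda$ has a gap $z$ and two non-empty sets of tracks $\lambda^-$ and $\lambda^+$. It is *attached* to the tracks in $\lambda^-$ at station $z-1$, and to those in $\lambda^+$ at station $z$. The dag is built as follows.

- Each station $s$ has a set $R_s$ of $M$ roots. Each link is also a root.
- Each track has a *segment* at each station $s$. This is a directed path with one initial node, followed by one node for each link attached to the track at $s$. The link is a parent of that node. All the nodes of $R_s$ are parents of every node of the segment.
- The segments of a track are joined into one directed path, in the order $0,\dots,N$ for a right track and $N,\dots,0$ for a left track. Its last node is the *end* of the track.
- We may add any number of *selectors*, which have no children. The parents of a left selector are $R_0$ and the ends of some left tracks. Those of a right selector are $R_N$ and the ends of some right tracks. A selector is *plain* if it uses no track.

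Consider a query $(x,y|Z)$, where $x$ is a left selector, $y$ is a right selector and $Z$ is a set of ends. A track is *active* if its end is in $Z$ or is a parent of $x$ or $y$. A link is *live* if both $\lambda^-$ and $\lambda^+$ contain an active track.

Let $C_z$ consist of the live links of gap $z$ and, for each active track, the tail of the arc joining its segments at stations $z-1$ and $z$. The next proposition says that a small separator has to cut all the active tracks at the same gap.

**Proposition 3** *Each $C_z$ is a separator for $(x,y|Z)$, and every separator with fewer than $M$ nodes contains some $C_z$.*

**Proof:** The non-root nodes of $A=\mathrm{An}(\{x,y\}\cup Z)$ are $x$, $y$ and the nodes of the active tracks. Place $x$ at station $0$ and $y$ at station $N$. Let $V_s$ be the union of the families of the non-root nodes of $A$ at station $s$. Every edge of $H=(G_A)^m$ lies within some $V_s$.

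A node belongs to two of these sets only if it is a live link, or the tail of an arc joining two segments of an active track. Hence $V_{z-1}\cap V_z=C_z$, and non-consecutive sets are disjoint. Also, $C_z$ contains no selector and no end. By Fact 1, $C_z$ is a separator.

Let $S$ be a separator with $|S|<M$. By Fact 1 we may assume that $S\subseteq A$. If no track is active, every $C_z$ is empty and there is nothing to prove. Otherwise, choose $r_s\in R_s\setminus S$ for each $s$. This node belongs to every family used to form $V_s$, so it is adjacent to all the other nodes of $V_s$. If there were a node $c_z\in C_z\setminus S$ for every $z$, then

$$x,\ r_0,\ c_1,\ r_1,\ \dots,\ c_N,\ r_N,\ y$$

would be a path in $H-Z-S$, which is impossible. □

Thus, if $J$ is the set of active tracks and $\ell_z$ is the number of live links at gap $z$,

$$\min\{\kappa(x,y|Z),\,M\}=\min\big\{|J|+\min_z\ell_z,\ M\big\}. \tag{3}$$

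### 5.2 THE EFFECT OF THE EVIDENCE

Adding a childless node to $Z$ can only add nodes and edges to the graph $H-Z$ of Fact 1. So $\kappa(x,y|Z)$ is a non-decreasing function of evidence on childless nodes. Our first consequence of (3) is almost a converse.

**Theorem 5** *Let $T$ be a non-empty finite set, and let $\phi$ map its subsets to non-negative integers, with $\phi(Z)<\phi(Z')$ whenever $Z\subsetneq Z'$. There is a dag with childless nodes $T\cup\{x,y\}$ in which $\kappa(x,y|Z)=\phi(Z)$ for all $Z\subseteq T$.*

**Proof:** Put $b(Z)=\phi(Z)-\phi(\emptyset)-|Z|$. This function is non-negative and non-decreasing. Take $M>\phi(T)$, plain selectors $x$ and $y$, and one right track for each element of $T$, identified with its end.

There is one gap for each non-empty set $z\subseteq T$. It has $b(z)$ links with $\lambda^-=\lambda^+=T$ and, for each $i\in T\setminus z$, another $M$ links with $\lambda^-=\lambda^+=\{i\}$.

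For $Z\ne\emptyset$ we have $\ell_z=b(z)+M|Z\setminus z|$, which is least at $z=Z$. By (3), $\kappa(x,y|Z)=\phi(Z)-\phi(\emptyset)$. This also holds for $Z=\emptyset$.

Finally, add $\phi(\emptyset)$ roots that are parents of both $x$ and $y$. They belong to every separator, and deleting them restores the previous moral graph. □

A similar construction shows that Theorem 4 cannot be improved by much, even if we accept separators far from the minimum size.

**Theorem 6** *Let $1\le k\le t-2$ and $M>k$.*

*(a) There is a dag with a set $T$ of $t$ nodes having the following property. Any set that contains a separator of size less than $M$ for each query with $[Q]\subseteq T$ and $\kappa(Q)\le k$ has at least $k\binom{t-2}{k}$ nodes.*

*(b) Any encoding of a dag and $t$ of its nodes that distinguishes $\kappa(Q)\le k$ from $\kappa(Q)\ge M$, for the queries about those nodes, needs $\binom{t-2}{k}$ bits in the worst case.*

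**Proof:** Let $T$ consist of plain selectors $x,y$ and the ends of $t-2$ right tracks. Let $\mathcal F$ be a collection of $k$-element sets of tracks. Make one gap for each $z\in\mathcal F\cup\{\emptyset\}$, with $M$ links $\lambda^-=\lambda^+=\{i\}$ for each track $i\notin z$.

Let $|Z|=k$. Every gap other than $z=Z$ has at least $M$ live links, and the gap $z=Z$, if it exists, has none. So $\kappa(x,y|Z)=k$ for $Z\in\mathcal F$, and $\kappa(x,y|Z)\ge M$ otherwise. The encoding therefore determines $\mathcal F$, which proves (b).

For (a), let $\mathcal F$ contain all the $k$-element sets. By Proposition 3, a separator for $(x,y|Z)$ of size less than $M$ contains the $k$ track nodes of $C_Z$. These nodes are different for different gaps. □

For $k\le(t-2)/2$, Theorems 4 and 6 agree up to a factor polynomial in $t$. For larger $k$, we apply Theorem 6 with $\lfloor(t-2)/2\rfloor$ in place of $k$, and both bounds are $2^t$ up to a factor polynomial in $t$ and $k$.

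### 5.3 RUNNING TIME

We now let the gaps represent partial assignments to a formula. Listing the assignments to separate groups of variables is the method of Williams (2005). Using unequal groups to allow for preprocessing is due to Abboud and Vassilevska Williams (2014).

**Theorem 7** *Assume SETH. For all $\varepsilon>0$ and $C$ there are constants $k$ and $\delta>0$ for which neither of the following exists, even for dags with at most $2k$ parents per node:*

*(a) an algorithm that decides, for all pairs, whether $\kappa(x,y)\le k$, in total time $O(n^{3-\varepsilon})$;*

*(b) a data structure, built in $O(n^C)$ time, that decides whether $\kappa(x,y|Z)\le k$ in $O(n^{1-\varepsilon})$ time when $|Z|=k$.*

*Without the bound on the parents, this remains true if we only ask to distinguish $\kappa\le k$ from $\kappa>n^\delta$.*

**Proof:** We may assume that $\varepsilon<1$ and $C\ge2$. Choose an integer $L\ge4C$, put $\eta=\varepsilon/(3L)$, and let $c$ be given by SETH for this $\eta$. Choose an integer $g\ge2$ such that $\gamma=2c/g$ is at most $\varepsilon/(5L)$. Put $k=2g$.

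Take a formula with $w$ variables and at most $cw$ clauses. We may assume that $w$ is large and divisible by $3L$. Split the variables into sets $U_1,U_2,U_3$, and the clauses into $g$ blocks of at most $\lceil cw/g\rceil$ clauses each. Let $k<M\le2^{\gamma w}$, and build the following track network.

- For each block $j$ and each subset $\alpha$ of it, there is a left track $(j,\alpha)$ and a right track $(j,\alpha)'$.
- There is one gap for each assignment $z$ to $U_3$.
- Whenever some clause in $\alpha\cap\beta$ is not satisfied by $z$, gap $z$ has $M$ links with $\lambda^-=\{(j,\alpha)\}$ and $\lambda^+=\{(j,\beta)'\}$.

Each gap has $O(M2^{\gamma w})$ links. So, apart from selectors, there are $O(2^{|U_3|+2\gamma w})$ nodes.

An assignment $a$ to $U_1$ determines $g$ left tracks: in each block, take the subset of clauses not satisfied by $a$. An assignment $b$ to $U_2$ determines $g$ right tracks in the same way. Suppose that exactly these $k$ tracks are active. Then gap $z$ has no live link if $(a,b,z)$ satisfies the formula, and at least $M$ otherwise. By (3),

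$$\kappa=k\ \text{ if }(a,b)\text{ extends to a satisfying assignment},\qquad \kappa\ge M\ \text{ otherwise.} \tag{4}$$

For (a), let each $U_i$ have $w/3$ variables. Add a left selector for the tracks of each $a$, and a right selector for those of each $b$. Then $n=O(2^{(1/3+2\gamma)w})$, and by (4) the answers for all pairs decide satisfiability. The assumed algorithm takes $O(2^{ew})$ time, where

$$e=(1/3+2\gamma)(3-\varepsilon)\le1-\varepsilon/3+6\gamma\le1-\varepsilon/6<1-\eta .$$

Building the dag and reading the answers take less time than this. We have contradicted SETH.

For (b), let $|U_3|=w/L$ and $U_2=\emptyset$, so that $b$ is the empty assignment. Use two plain selectors. Then $n=O(2^{(1/L+2\gamma)w})$, and construction and preprocessing take $O(2^{w/2})$ time. For each $a$, ask the query in which $Z$ consists of the ends of the $k$ tracks of $(a,b)$. The queries take $O(2^{e'w})$ time in total, where

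$$e'=1-1/L+(1/L+2\gamma)(1-\varepsilon)\le1-3\varepsilon/(5L)<1-\eta .$$

Majority voting over $O(w)$ independent copies of the structure controls the error. We have again contradicted SETH.

With $M=k+1$, every node has at most $M+g\le2k$ parents. For the last assertion, take instead $M=\lfloor2^{\gamma w}\rfloor$ and $\delta=\gamma$. In both constructions $n\le2^{w/2}$, so $M>n^\delta$. □

SETH does not tell us how fast these bounds approach their limits as $k$ grows. The hyperclique hypothesis gives explicit rates.

**Theorem 8** *Assume the hyperclique hypothesis, and let $\varepsilon>0$. The following hold even for dags with at most $2k$ parents per node.*

*(a) For even $k\ge6$, deciding for all pairs whether $\kappa(x,y)\le k$ cannot be done in $O(n^{3-4/k-\varepsilon})$ time.*

*(b) For $k\ge3$ and any integer $p\ge1$, no data structure built in $O(n^{(k+p)/(p+2)-\varepsilon})$ time decides whether $\kappa(x,y|Z)\le k$, for $|Z|=k$, in $O(n^{p/(p+2)-\varepsilon})$ time.*

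**Proof:** We look for a clique of size $k+p$ in a hypergraph with $B$ vertices. Take $M=k+1$. Make a track $(j,a)$ for each $j\in\{1,\dots,k\}$ and each vertex $a$. It is a left track if $j\le k/2$, and a right track otherwise.

Make a gap for each clique $z$ of size $p$; if there is none, we are done. For $j<j'$, put $M$ links with $\lambda^-=\{(j,a)\}$ and $\lambda^+=\{(j',a')\}$ at gap $z$, unless $z\cup\{a,a'\}$ is a clique of size $p+2$. The dag has $O(B^{p+2})$ nodes and arcs.

Let $a_1,\dots,a_k$ form a clique of size $k$, and let the active tracks be the $(j,a_j)$. A triple that meets $z$ contains at most two other vertices. Hence gap $z$ has no live link exactly when $z\cup\{a_1,\dots,a_k\}$ is a clique of size $k+p$. By (3), $\kappa\le k$ if and only if the given clique extends to one of that size.

For (b), use plain selectors and ask one query for each of the $O(B^k)$ cliques of size $k$, with majority voting as before. For some $\varepsilon'>0$, the total time would be $O(B^{k+p-\varepsilon'})$.

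For (a), take $p=k/2-2$. Add a left selector for each $(a_1,\dots,a_{k/2})$ and a right selector for each $(a_{k/2+1},\dots,a_k)$. We still have $n=O(B^{k/2})$, and $(k/2)(3-4/k)=k+p$. So the assumed algorithm would again give total time $O(B^{k+p-\varepsilon'})$. □

Taking $p=1$, queries in logarithmic time need at least $n^{(k+1)/3-o(1)}$ preprocessing. Together with Theorem 3, this shows that the right order is $n^{\Theta(k)}$. By part (a), already for $k=8$ the all-pairs problem needs $n^{2.5-o(1)}$ time, which is more than its counterpart in arbitrary directed graphs.

## 6 CONCLUDING REMARKS

For one query, minimum d-separation reduces to minimum separation. For many queries, the two problems behave differently: a d-separating set of size $k$ can depend on $k$ independent choices of query nodes, and precomputation has to account for all of them. The results on covers and on the effect of evidence are unconditional, while the lower bounds on running time depend on the stated hypotheses.

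The lower bounds carry over to two related problems. They apply to minimizing the total state space of the separator, since we may take all variables to be binary. They also apply to minimum back-door adjustment sets, since in our hard queries $x$ has no children and every path from it is a back-door path.

Some questions remain open. For a fixed even $k\ge6$, we have placed the exponent of the all-pairs problem between $3-4/k$ (conditionally) and $3$, and we do not know whether it is below $3$ for every $k$. The difficulty lies in pairs where neither node is an ancestor of the other, because all pairs $(x,y)$ with $x\in\mathrm{An}(\{y\})$ share one moral graph. For fixed $k$, the exact exponent of the size of a cover lies between $k$ and $k+3$. Finally, Theorem 5 leaves open which functions that are non-decreasing, but not strictly increasing, can describe the effect of evidence on childless nodes.
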